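# Robust Rent Division by Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

When roommates are uncertain about their valuations, one can sample valuation profiles and choose the rent division that is envy-free on the most samples. Peters, Procaccia, and Zhu proved that $O((n^2\log n+\log(1/\delta))/\varepsilon^2)$ samples make this choice $\varepsilon$-optimal with probability $1-\delta$. Their proof rests on the sharp form of the fundamental theorem of statistical learning. We give a one-page proof from first principles, with no VC dimension, covering numbers, or chaining. It uses a classical reflection argument, by which each envy constraint costs only a factor of two in the bound on the failure probability. The proof has explicit constants and removes the factor $\log n$. One further lemma lowers $n^2$ to $n\log n$ and covers expected envy as well.

## 1 Introduction

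Rent division asks how $n$ roommates should share $n$ rooms and one rent bill. The usual goal is *envy-freeness*: at the chosen prices, everybody likes their own room best. Peters et al. [2022] consider valuations drawn from a distribution, and seek the allocation most likely to be envy-free. Their main sample complexity result (their Theorem 4.1) says that it suffices to optimize over
$$m=O\left(\frac{n^2\log n+\log(1/\delta)}{\varepsilon^2}\right)$$
samples, whatever the distribution. Our aim is a simple proof of this theorem.

An example shows the structure we use. Suppose that Alice takes Room 1 for \$600 and Bob takes Room 2 for \$400. A roommate's *gap* is the value of the other room minus the value of their own. The allocation is envy-free exactly when Alice's gap is at most $-200$ and Bob's is at most $200$.

| Sample | Alice's values | Bob's values | Alice's gap | Bob's gap | Envy-free |
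|---|---|---|---|---|---|
| 1 | 700, 300 | 500, 500 | −400 | 0 | yes |
| 2 | 550, 450 | 550, 450 | −100 | 100 | no |
| 3 | 650, 350 | 650, 350 | −300 | 300 | no |

Table 1: Three sampled profiles, sorted by Bob's gap.

However the prices change, the samples in which Bob is content form an initial segment of Table 1. If we attach a random sign to each sample, the sums over initial segments form a random walk. A random walk is at most twice as likely to reach a level as to finish at or above it. So we can delete Bob's constraint at the cost of a factor of two, and this remains true in the presence of the other constraints. After all $n(n-1)$ constraints are deleted, only one sum of random signs is left.

Section 3 turns this into a complete proof. Its only outside ingredients are the inequalities of Markov and Chebyshev. Section 4 is an optional refinement, which improves both sample complexity bounds of Peters et al.

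**Related Work**

Peters et al. [2022] bound the VC dimension for each room assignment, apply a lemma on the VC dimension of unions, and invoke the agnostic learning bound [Shalev-Shwartz and Ben-David, 2014, Theorem 6.8]. Most of the difficulty is in the last step. Symmetrization and the Sauer–Shelah lemma leave an extra factor $\log(1/\varepsilon)$, whose standard removal requires a packing bound and chaining [Dudley, 1978, Haussler, 1995]. Of this machinery we keep only symmetrization. Splitting by room assignment and considering gaps are ideas already present in the proof of Peters et al.

Both of our tools are classical, and we prove them in full. Lemma 3.2 is a case of the multiparameter form of Lévy's inequality [Paranjape and Park, 1973; see also Wichura, 1969], followed by Hoeffding's bound. Lemma 3.3 is the symmetrization of Vapnik and Chervonenkis [1971], in the random-sign form of Pollard [1984]. Our contribution is to show that these two suffice.

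In effect, we prove a Dvoretzky–Kiefer–Wolfowitz inequality in dimension $n(n-1)$. In dimension one, reflection was applied to empirical distributions by Gnedenko and Korolyuk [1951]. Kiefer [1961] treats higher dimensions, with unspecified dimension-dependent constants. The proofs we know of that give a sample size linear in the dimension use VC theory or chaining [Heinrich et al., 2001, Aistleitner, 2011, Suzuki, 2026].

Hsu et al. [2016] study how market prices generalize from samples. Counting regions in price space, as we do for Section 4, is a standard technique in this area [Balcan et al., 2018].

## 2 Preliminaries: Rent Division

Write $[n]=\{1,\dots,n\}$. We assume $n\ge2$ and $\varepsilon,\delta\in(0,1)$, since the other cases are trivial.

A *profile* $v$ gives a real value $v_{ir}$ for each agent $i\in[n]$ and room $r\in[n]$. An *allocation* $(\sigma,p)$ consists of a bijection $\sigma$ from agents to rooms and prices $p\in\mathbb R^n$ summing to 1. It is *envy-free* under $v$ if
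$$v_{ir}-v_{i\sigma(i)}\le p_r-p_{\sigma(i)}\qquad\text{for all } i \text{ and all } r\ne\sigma(i).\tag{1}$$
The $n(n-1)$ left-hand sides form the *gap vector* $g_\sigma(v)$. Vectors are compared coordinatewise.

Let $\mathcal D$ be any distribution over profiles, and let $S=(v^{(1)},\dots,v^{(m)})$ consist of independent draws from it. A *test* is a measurable function $h$ from profiles to $\{0,1\}$. We write $h(\mathcal D)$ for its expectation and $h(S)$ for its average over $S$. When $h$ is the indicator of (1), these two numbers are called $\mathsf{EFrate}_{\mathcal D}(\sigma,p)$ and $\mathsf{EFrate}_S(\sigma,p)$.

Throughout, $\xi_1,\dots,\xi_m$ are independent uniform signs in $\{-1,1\}$, and $\xi(A)=\sum_{k\in A}\xi_k$. For fixed $A\subseteq[m]$ and $a>0$, Hoeffding's bound says
$$\Pr[\xi(A)\ge a]\le e^{-a^2/(2m)}.\tag{2}$$
Indeed, $\mathbb E\,e^{\lambda\xi(A)}=(\cosh\lambda)^{|A|}\le e^{m\lambda^2/2}$, and we apply Markov's inequality with $\lambda=a/m$.

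## 3 Maximizing Probability of Envy-Freeness

In this section we prove the theorem of Peters et al., with $n^2$ in place of $n^2\log n$.

**Theorem 3.1.** *Let $m\ge 128\,(2n^2+\ln(8/\delta))/\varepsilon^2$. For every distribution $\mathcal D$, with probability at least $1-\delta$, every allocation $(\sigma^*,p^*)$ maximizing $\mathsf{EFrate}_S$ satisfies*
$$\mathsf{EFrate}_{\mathcal D}(\sigma^*,p^*)\ge\sup_{(\sigma,p)}\mathsf{EFrate}_{\mathcal D}(\sigma,p)-\varepsilon.$$

The first lemma deletes the constraints one at a time.

**Lemma 3.2** (Reflection). *Fix $x_1,\dots,x_m\in\mathbb R^d$ and $a>0$, and let $A(t)=\{k:x_k\le t\}$. Then*
$$\Pr\big[\xi(A(t))\ge a\text{ for some }t\in\mathbb R^d\big]\le 2^d e^{-a^2/(2m)}.$$

*Proof.* We use induction on $d$. For $d=0$ the only set is $[m]$, and the claim is (2).

For $d\ge1$, number the points in nondecreasing order of their last coordinate. Let $\mathcal Q$ be the family of subsets of $[m]$ cut out by upper bounds on the first $d-1$ coordinates alone. Every $A(t)$ has the form $Q\cap[\ell]$ with $Q\in\mathcal Q$.

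Reveal $\xi_1,\xi_2,\dots$ in order, and stop at the first $\ell$ for which some $Q\in\mathcal Q$ has $\xi(Q\cap[\ell])\ge a$. The event in the lemma implies that we stop. On stopping, choose such a $Q$ using only the revealed signs. The unrevealed signs are still independent and uniform, so those in $Q$ have a nonnegative sum with probability at least $1/2$. In that case $\xi(Q)\ge a$. Hence, by induction,
$$\tfrac12\Pr[\text{we stop}]\le\Pr\big[\xi(Q)\ge a\text{ for some }Q\in\mathcal Q\big]\le2^{d-1}e^{-a^2/(2m)}.\qquad\square$$

The second lemma passes from random signs to sampling error.[^1]

**Lemma 3.3** (Symmetrization). *Let $\mathcal H$ be a family of tests, and let $m\ge8/\varepsilon^2$. Suppose that for all fixed profiles $u^{(1)},\dots,u^{(m)}$,*
$$\Pr\Big[\sum_k\xi_kh(u^{(k)})\ge\varepsilon m/8\text{ for some }h\in\mathcal H\Big]\le\beta.$$
*Then with probability at least $1-8\beta$, all $h\in\mathcal H$ satisfy $|h(S)-h(\mathcal D)|\le\varepsilon/2$.*

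*Proof.* Call $S$ *bad* if some $h$ violates the conclusion. Draw an independent sample $S'=(w^{(1)},\dots,w^{(m)})$. Given a bad $S$, fix a violating $h$. Since $h(S')$ has variance at most $1/(4m)$, Chebyshev's inequality gives $|h(S')-h(\mathcal D)|\le\varepsilon/4$ with probability at least $1/2$. In that case $|h(S)-h(S')|\ge\varepsilon/4$. By the symmetry between $S$ and $S'$,
$$\Pr[S\text{ is bad}]\le4\Pr\Big[\sum_k\big(h(v^{(k)})-h(w^{(k)})\big)\ge\varepsilon m/4\text{ for some }h\Big].$$
Now swap $v^{(k)}$ and $w^{(k)}$ whenever $\xi_k=-1$. This preserves the joint distribution of the samples, and turns the sum into
$$\sum_k\xi_kh(v^{(k)})+\sum_k(-\xi_k)h(w^{(k)}).$$
If the total reaches $\varepsilon m/4$, one of the two parts reaches $\varepsilon m/8$. Conditional on the samples, each part does so for some $h$ with probability at most $\beta$. Thus $\Pr[S\text{ is bad}]\le8\beta$. $\square$

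*Proof of Theorem 3.1.* Let $d=n(n-1)$, and let $\mathcal H$ consist of the tests $\mathbf 1[g_\sigma(v)\le t]$, over all assignments $\sigma$ and all $t\in\mathbb R^d$. For each of the $n!$ assignments, apply Lemma 3.2 with $x_k=g_\sigma(u^{(k)})$ and $a=\varepsilon m/8$. By a union bound, Lemma 3.3 applies with
$$\beta=n!\,2^d e^{-\varepsilon^2m/128}\le e^{2n^2-\varepsilon^2m/128}\le\delta/8.$$
By (1), envy-freeness of any given allocation is a test in $\mathcal H$. So with probability at least $1-\delta$, the two rates differ by at most $\varepsilon/2$ for all allocations at once. Then, for every $(\sigma,p)$,
$$\mathsf{EFrate}_{\mathcal D}(\sigma^*,p^*)\ge\mathsf{EFrate}_S(\sigma^*,p^*)-\tfrac\varepsilon2\ge\mathsf{EFrate}_S(\sigma,p)-\tfrac\varepsilon2\ge\mathsf{EFrate}_{\mathcal D}(\sigma,p)-\varepsilon.\qquad\square$$

[^1]: In both applications, thresholds can be approached from above using rational parameters. All suprema over tests therefore reduce to countable ones, and are measurable.

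## 4 Minimizing Expected Envy

The proof above lets all $n(n-1)$ thresholds vary freely, although they are determined by only $n$ prices. Using this fact gives a better bound, which also applies to the second objective of Peters et al.

Let $\mathsf{envy}_v(\sigma,p)$ be the least $s\ge0$ such that (1) holds after adding $s$ to every right-hand side. Write $\mathsf{envy}_{\mathcal D}$ and $\mathsf{envy}_S$ for its expectation and its sample average.

**Theorem 4.1.** *Let $m\ge512\,(7n\ln n+\ln(24/\delta))/\varepsilon^2$. For every $\mathcal D$, with probability at least $1-\delta$, all allocations $(\sigma,p)$ satisfy:*

*(a) $|\mathsf{EFrate}_S(\sigma,p)-\mathsf{EFrate}_{\mathcal D}(\sigma,p)|\le\varepsilon/2$;*

*(b) $|\mathsf{envy}_S(\sigma,p)-\mathsf{envy}_{\mathcal D}(\sigma,p)|\le\varepsilon$, provided that all valuations lie in $[0,1]$.*

By (a), the conclusion of Theorem 3.1 holds with $O((n\log n+\log(1/\delta))/\varepsilon^2)$ samples. By (b) with $\varepsilon/3$ in place of $\varepsilon$, the same order of samples makes the expected envy of a minimizer of $\mathsf{envy}_S$ exceed the optimum by less than $\varepsilon$. This improves the bound $O(\frac n{\varepsilon^2}\log\frac n{\varepsilon\delta})$ of Peters et al. [2022, Theorem 5.1]. Their proof of that bound is already elementary, so there our gain is in strength only.

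We need the following consequence of Lemma 3.2, proved in Appendix A.

**Lemma 4.2.** *In the setting of Lemma 3.2 with $d\ge1$, let $T\subseteq\mathbb R^d$ be a linear subspace of dimension at most $n$ that contains $(1,\dots,1)$. Then*
$$\Pr\big[\xi(A(t))\ge a\text{ for some }t\in T\big]\le3d^{3n}e^{-a^2/(8m)}.$$

*Proof of Theorem 4.1.* Let $d=n(n-1)$. For each $\sigma$, the vectors $(p_r-p_{\sigma(i)}+s)_{i,\,r\ne\sigma(i)}$ with $p\in\mathbb R^n$ and $s\in\mathbb R$ form a subspace $T_\sigma$ containing $(1,\dots,1)$. Its dimension is at most $n$, because shifting all prices equally has no effect. By Lemma 4.2, we can apply Lemma 3.3 to the tests $\mathbf 1[g_\sigma(v)\le t]$ with $t\in T_\sigma$, taking
$$\beta=n!\cdot3d^{3n}e^{-\varepsilon^2m/512}\le3n^{7n}e^{-\varepsilon^2m/512}\le\delta/8.$$
So with probability at least $1-\delta$, all these tests have sampling error at most $\varepsilon/2$. Taking $s=0$ gives (a).

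For (b), fix $(\sigma,p)$. For $s\ge0$, the function $h_s(v)=\mathbf 1[\mathsf{envy}_v(\sigma,p)\le s]$ is one of these tests. Since $\mathsf{envy}_v(\sigma,p)=\int_0^\infty(1-h_s(v))\,ds$, we have
$$\mathsf{envy}_S(\sigma,p)-\mathsf{envy}_{\mathcal D}(\sigma,p)=\int_0^\infty\big(h_s(\mathcal D)-h_s(S)\big)\,ds.$$
All gaps lie in $[-1,1]$, so $\mathsf{envy}_v(\sigma,p)$ is always within 1 of $\max_rp_r-\min_rp_r$. The integrand therefore vanishes outside an interval of length 2. Inside it, the integrand has absolute value at most $\varepsilon/2$, which gives (b). $\square$

## 5 Future Directions

Section 3 uses just one feature of rent division. Once a discrete choice is fixed, fairness is a list of upper bounds on fixed functions of the profile. Any problem with $K$ discrete choices and $d$ such constraints has sample complexity $O((d+\log K+\log(1/\delta))/\varepsilon^2)$ by the same proof. Envy-free allocation of indivisible goods with payments and quasilinear utilities is one example.

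Our constants call for many more samples than the 100 used in the experiments of Peters et al. Can much smaller guarantees be proved for their particular noise models?

## A Omitted Proofs

### A.1 Proof of Lemma 4.2

We divide $\mathbb R^d$ into boxes, count those that meet $T$, and apply reflection within each.

For each coordinate $j$, sort the values $x_{1j},\dots,x_{mj}$ and mark every $(\lfloor m/d^2\rfloor+1)$-th one. This makes fewer than $d^2$ marks. An open interval without a mark contains at most $m/d^2$ of the values, counted with multiplicity. The marks partition $\mathbb R^d$ into boxes $\{t:l_j\le t_j<u_j\text{ for all }j\}$, where endpoints may be infinite.

If $T$ meets a box, it meets its interior, since we can move slightly in the direction $(1,\dots,1)$. The marks define fewer than $d^3$ hyperplanes in $T$, which separate the interiors of different boxes. It is standard that $M$ hyperplanes cut a space of dimension at most $n$ into at most $\sum_{i\le n}\binom Mi\le(M+1)^n$ open regions [see Matoušek, 2002, Section 6.1]. Hence at most $d^{3n}$ boxes meet $T$.

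Fix a box, and let
$$C=\{k:x_k\le l\},\qquad B=\{k:l_j<x_{kj}<u_j\text{ for some }j\}.$$
Then $|B|\le d\cdot m/d^2=m/d$. For every $t$ in the box, $A(t)$ is the disjoint union of $C$ and $A(t)\cap B$.

Put $\eta=e^{-a^2/(8m)}$. By (2), $\Pr[\xi(C)\ge a/2]\le\eta$. Applying Lemma 3.2 to the points indexed by $B$ gives
$$\Pr\big[\xi(A(t)\cap B)\ge a/2\text{ for some }t\big]\le\min\{1,(2\eta)^d\}\le2\eta,$$
which also holds trivially if $B$ is empty. So the probability that $\xi(A(t))\ge a$ for some $t$ in the box is at most $3\eta$. Summing over the boxes that meet $T$ proves the lemma. $\square$
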